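# The Width of a Saddle: A Sharp Curvature Law for Affine Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Learning Theory (Li, 2026) measures a problem by its *width*, the least number of cells on each of which one contractive expert is accurate. It gives a lower bound of order $1/\varepsilon$ on the cost of resolving a decision boundary to accuracy $\varepsilon$, and conjectures that principal curvatures determine the best anisotropic construction. We find the true cost for affine experts and halfspaces.

For a smooth non-planar graph in $\mathbb R^3$ with Gauss curvature $K$, the cost is $\Theta(1/\varepsilon)$ if $K>0$ somewhere, $\Theta(\varepsilon^{-1/2})$ if $K\equiv0$, and $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$ otherwise. In the last case the leading constant is $\int\sqrt{|K|}\,dA$ up to absolute factors. This rate is out of reach for triangulations, yet a continuous max–min of the experts attains it. It follows that a compact smooth surface can be covered by planks of arbitrarily small total width exactly when $K\le0$. For vector outputs the saving becomes a power: for even $n$, multiplying $n\times n$ matrices takes $\Theta(\varepsilon^{-3n^2/4})$ experts, against $\Theta(\varepsilon^{-n^2})$ with convex cells.

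## 1. Introduction

### 1.1 Motivation: the Shape of a Cell

Suppose a controller must predict power from voltage and current, so that its target is $f(x)=x_1x_2$, using a bank of affine models. How many models does accuracy $\varepsilon$ require? One design cuts the input into squares of side $\sqrt\varepsilon$ and uses a tangent plane on each. Another rounds the output to a multiple of $\varepsilon$ and uses constants. Both need about $1/\varepsilon$ models.

Width, however, places no restriction on the shape of a cell. The tangent plane at $a$ has error $(x_1-a_1)(x_2-a_2)$, so it is accurate on a hyperbolic cross of area about $\varepsilon\log(1/\varepsilon)$. This alone does not give a smaller bank. Crosses overlap, and the usual random or greedy covering argument pays a factor $\log(1/\varepsilon)$ to reach every point, which cancels the gain. We show that the whole logarithm can be kept, on every saddle surface, and that no further saving is possible.

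### 1.2 Relationship to existing theory

The Amortized Separation Theorem of Li (2026) says that a boundary of measure $\mathcal W$ needs at least $\mathcal W/(C\varepsilon)$ basis elements. Its proof assumes that each element resolves at most $C\varepsilon$ of the boundary. For halfspaces the bound plainly fails on planes and cylinders, so the question is what happens on doubly curved boundaries. The same paper conjectures, in its remark on anisotropic contraction, that principal curvatures determine the optimum. The conjecture is informal, and we read it as a claim about the optimal number of basis elements.

The closest quantitative work concerns triangulations (Pottmann et al., 2000; Clarkson, 2006; Atariah et al., 2018). For $x_1x_2$ the optimal order is $1/\varepsilon$, and progress has been in the constant. Burlacu et al. (2026) reach $3\sqrt3/(32\varepsilon)$ triangles per unit area. Fejes Tóth had asserted that the rulings of a saddle improve the order, which is false for triangulations (see Atariah et al., 2018). We count planes instead of faces. These counts can differ greatly (Zanotti, 2025), but we know of no earlier $o(1/\varepsilon)$ bound for a negatively curved surface.

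Several of our tools are borrowed. Exhausting a square by rescaled hyperbolic staircases is Bohr's construction in differentiation theory (see de Guzmán, 1975). Bohr's rounds each remove a small fraction of the square and so use too many scales for a sharp rate. We replace them with random rounds in the manner of Rogers (1957). The max–min step is the two-point argument of Stone (1948). The lower bound at convex points is the Archimedes argument from Tarski's plank problem (see Bezdek, 2009). The exponent $\lceil3n^2/4\rceil$ is known as twice a learning coefficient of reduced-rank regression (Aoyagi and Watanabe, 2005), and as the geometric rank of matrix multiplication (Kopparty et al., 2020). Here it is identified as a width exponent.

### 1.3 Contributions and Paper Structure

Section 2 relates width to three counts of affine experts. Section 3 states the curvature law, our main result, and its consequences. Section 4 treats matrix multiplication. Table 1 lists model cases, and all proofs are in the appendices.

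*Table 1: Order of the number of affine experts needed for accuracy $\varepsilon$.*

| Target | Convex cells | Arbitrary cells | Section |
|---|---|---|---|
| $x_1^2+x_2^2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | §2 |
| $x_1x_2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}/\log(1/\varepsilon)$ | §3 |
| $x_1^2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | §3 |
| $n\times n$ matrix product, $n$ even | $\varepsilon^{-n^2}$ | $\varepsilon^{-3n^2/4}$ | §4 |

## 2. Foundational Layer: Counting Affine Experts

**Notation.** Let $X=[0,1]^d$ and fix $\gamma\in(0,1)$. A *target* is a real function $f$, smooth on a neighborhood of $X$, with $|\nabla f|<\gamma$ on $X$. An *expert* is an affine function, and $T_x$ is the expert tangent to $f$ at $x$. Put
$$E_\varepsilon(g)=\{x\in X:|f(x)-g(x)|\le\varepsilon\},\qquad V_\varepsilon=\sup_g\operatorname{vol}E_\varepsilon(g).$$
Logarithms are natural. Asymptotics are for $\varepsilon\to0$ with $f$ fixed.

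**Definition 1 (Width; Li, 2026).** In the problem $P_f$, the input is uniform on $X$, the label is $f(x)$, and the loss is $\min\{1,|\hat y-y|\}$. The width $w(P_f;\gamma,\delta)$ is the least size of an open cover of $X$ in which every cell has a $\gamma$-Lipschitz expert of conditional risk at most $\delta$.

**Definition 2 (Three counts).**

1. A family $\mathcal A$ of experts is an *$\varepsilon$-cover* if the sets $E_\varepsilon(g)$, $g\in\mathcal A$, cover $X$. The least size of one is $N_\varepsilon$.
2. $k_\varepsilon$ is the least number of halfspaces in $\mathbb R^{d+1}$ such that some Boolean function of their indicators equals $\mathbf 1[z>f(x)]$ whenever $x\in X$ and $|z-f(x)|>\varepsilon$.
3. $m_\varepsilon$ is the least size of a family $\mathcal A$ of experts with subfamilies $\mathcal A_i$ such that $\max_i\min_{g\in\mathcal A_i}g$ is within $\varepsilon$ of $f$ on $X$.

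The count $N_\varepsilon$ allows any router. The count $k_\varepsilon$ is the separation cost of the graph of $f$ with halfspaces as the basis. It is also the least first-layer size of a threshold network of any depth. The count $m_\varepsilon$ demands a continuous predictor that routes by comparing the experts' own outputs. All three are unchanged when $f$ and $\varepsilon$ are scaled together, so for them the gradient bound is only a normalization.

**Proposition 3 (Basic comparisons).**

1. $1/V_\varepsilon\le N_\varepsilon\le k_\varepsilon\le m_\varepsilon$.
2. If $\delta<1/2$ and $\mathcal A$ is a $\delta/2$-cover by $\gamma$-Lipschitz experts, then $1/(2V_{2\delta})\le w(P_f;\gamma,\delta)\le|\mathcal A|$.
3. If $f$ is quadratic with nonsingular Hessian, every convex subset of any $E_\varepsilon(g)$ has volume $O(\varepsilon^{d/2})$.

We will bound $N_\varepsilon$ from below and $m_\varepsilon$ from above. The upper bounds use covers with some control on slopes.

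**Definition 4 (Directed cover).** A family $\mathcal A$ is a *directed $\varepsilon$-cover* of $Y\subseteq X$ if, for every $x\in Y$ and unit vector $v$, some $g\in\mathcal A$ satisfies
$$|g(x)-f(x)|\le\varepsilon,\qquad(\nabla g-\nabla f(x))\cdot v\le\sqrt\varepsilon.$$

**Lemma 5 (Self-routing).** If $\mathcal A$ is a directed $\varepsilon$-cover of $X$, then $m_{3\varepsilon}\le|\mathcal A|+O(\varepsilon^{-1/2})$.

Call a point *elliptic* if the Hessian there has two nonzero eigenvalues of the same sign.

**Proposition 6 (The $1/\varepsilon$ regime).** In every dimension, $m_\varepsilon=O(1/\varepsilon)$. If some point of $X$ is elliptic, then $N_\varepsilon=\Omega(1/\varepsilon)$. If every point is elliptic, then $V_\varepsilon=O(\varepsilon)$.

Thus for halfspaces and smooth graphs, the order in the Amortized Separation Theorem cannot be raised in any dimension.

## 3. Layer 1: The Curvature Law

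In this section $d=2$ and $D=\det\nabla^2f$. The Gauss curvature of the graph is $K=D/(1+|\nabla f|^2)^2$. Set
$$I(f)=\int_X\sqrt{\max\{-D,0\}}\,dx.$$
When $D\le0$, the integral $\int\sqrt{|K|}\,dA$ over the graph lies between $I(f)/\sqrt2$ and $I(f)$.

### 3.1 Three Regimes

**Theorem 7 (Curvature law).** Let $f$ be a non-affine target, and let $n_\varepsilon$ be any of $N_\varepsilon,k_\varepsilon,m_\varepsilon$.

1. If $D>0$ somewhere, then $n_\varepsilon=\Theta(1/\varepsilon)$.
2. If $D\le0$ on $X$ and $D\not\equiv0$, then, with the absolute constant $C_0=15600$,
$$\Big(\frac14-o(1)\Big)\frac{I(f)}{\varepsilon\log(1/\varepsilon)}\ \le\ n_\varepsilon\ \le\ \big(C_0+o(1)\big)\frac{I(f)}{\varepsilon\log(1/\varepsilon)}.$$
3. If $D\equiv0$, then $n_\varepsilon=\Theta(\varepsilon^{-1/2})$.

So $k_\varepsilon\ge\mathcal W/(C\varepsilon)$ holds for some boundary-dependent $C$ exactly when the boundary has a point of positive curvature.

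The upper bound in part 2 rests on a covering lemma. The *hook* with corner $a$ and size $\eta$ is
$$H(a,\eta)=\{x:\ x_1\ge a_1,\ x_2\ge a_2,\ (x_1-a_1)(x_2-a_2)\le\eta\}.$$

**Lemma 8 (Hook covering).** For every $L>0$, the unit square is covered by finitely many hooks with corners in the square, each of size at least $e^{-L}$, whose sizes sum to at most $130/L$.

**Remark (Why the logarithm survives).** For $x_1x_2$, a hook of size $\eta\ge\varepsilon$ is served by at most $\eta/\varepsilon$ parallel experts, which are vertical shifts of the tangent plane at its corner. Hence
$$N_\varepsilon(x_1x_2)\le\frac{130}{\varepsilon\log(1/\varepsilon)}\qquad(0<\varepsilon<1).$$
These shifted planes let us begin with hooks much coarser than $\varepsilon$. A random round of coarse hooks covers three quarters of the square and leaves a union of small squares. Each small square is a copy of the original problem, and the costs of the later rounds form a geometric series.

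### 3.2 Consequences for Width and Planks

**Corollary 9 (Width and the sign of curvature).** As $\delta\to0$, the width $w(P_f;\gamma,\delta)$ is $\Theta(1/\delta)$ if $D>0$ on $X$, and $\Theta\big(1/(\delta\log(1/\delta))\big)$ if $D<0$ on $X$.

For example, take $\gamma=1/2$ and $f_\pm=(x_1^2\pm x_2^2)/8$. The two graphs have the same area element and the same $|K|$ above every point, yet the ratio of their widths is unbounded.

A *plank* is the region between two parallel planes, and its width is their distance.

**Corollary 10 (Plank covers).** A compact smooth surface $S\subset\mathbb R^3$, possibly with boundary, has finite plank covers of arbitrarily small total width if and only if $K\le0$ on $S$.

In particular, every compact smooth piece of a minimal surface has such covers.

### 3.3 What Curvature Does Not Determine

By Theorem 7, curvature always determines the order of the cost. For saddles it also determines the constant up to an absolute factor. The second statement fails once positive curvature is present.

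**Proposition 11 (Non-locality).** For every $\Lambda>0$ there are targets $f_1,f_2$ such that $(\nabla f_i,\nabla^2f_i)$ has the same distribution on $X$ for $i=1,2$, but $N_\varepsilon(f_2)\ge\Lambda\,m_\varepsilon(f_1)$ for all small $\varepsilon$.

Every integral of a function of the principal curvatures takes the same value on these two boundaries. No such integral can therefore give the cost in general, even up to absolute factors.

## 4. Layer 2: A Power Saving for Vector Outputs

The definitions of $N_\varepsilon$, $V_\varepsilon$ and width extend to vector outputs with the Euclidean norm. So do the bound $N_\varepsilon\ge1/V_\varepsilon$ and Proposition 3(2), with the same proofs.

**Theorem 12 (Matrix multiplication).** Fix $n\ge2$. Let $f(A,B)=AB$ on pairs of $n\times n$ matrices with entries in $[0,1]$, and let $\lambda=\lceil3n^2/4\rceil$.

1. If $n$ is even, then $N_\varepsilon=\Theta(\varepsilon^{-\lambda})$.
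2. If $n$ is odd, then $N_\varepsilon=O(\varepsilon^{-\lambda})$ and $N_\varepsilon=\Omega\big(\varepsilon^{-\lambda}/\log(1/\varepsilon)\big)$.

The same bounds hold for $w(P_{cf};\gamma,\varepsilon)$, for every sufficiently small fixed $c>0$.

**Remark.** An input grid and output rounding each use order $\varepsilon^{-n^2}$ experts. No cover by convex cells does better, by Proposition 3(3) applied to $\operatorname{tr}(AB)$.

## 5. Summary: From Boundary Measure to Curvature

For smooth graphs in three dimensions, the sign of the Gauss curvature decides how many affine experts are needed. One convex point forces order $1/\varepsilon$. A saddle costs exactly one logarithm less, and the saving needs no external router. For matrix multiplication, non-convex cells change the exponent.

We have not determined the best constant in Theorem 7(2), the order for $d\ge3$ when no point is elliptic, or the logarithm for odd $n$ in Theorem 12.

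## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 3

**(1)** The first inequality is subadditivity of volume.

For the second, fix $x\in X$ and $\tau>0$. The points $(x,f(x)\pm(\varepsilon+\tau))$ have different labels, so one of the halfspaces separates them. Its boundary is the graph of an expert $g$ with $|g(x)-f(x)|\le\varepsilon+\tau$. There are finitely many halfspaces, so we may let $\tau\to0$.

For the third, the event $z>\max_i\min_{g\in\mathcal A_i}g(x)$ is a Boolean function of the events $z>g(x)$.

**(2)** Suppose $g$ has conditional risk at most $\delta$ on a cell $U$. By Markov's inequality, at least half of $U$ lies in $E_{2\delta}(g)$. Hence $\operatorname{vol}U\le2V_{2\delta}$, which gives the lower bound. For the upper bound use the open cells $\{|f-g|<\delta\}$, $g\in\mathcal A$.

**(3)** Let $H$ be the Hessian. By John's theorem, a convex set of positive volume contains an ellipsoid $\{x_0+Ry:|y|\le1\}$ of comparable volume. The second difference of $f-g$ at $x_0$ and $x_0\pm Ry$ gives $|y^\top R^\top HRy|\le4\varepsilon$ for $|y|\le1$. Therefore $|\det R|^2|\det H|\le(4\varepsilon)^d$. ∎

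### A.2 Proof of Lemma 5

Let $M=\max\{1,\max_X\|\nabla^2f\|\}$ and $\rho=\sqrt{\varepsilon/M}$. Add to $\mathcal A$ the $O(1/\rho)$ experts
$$\xi\mapsto2\sqrt d\;e\cdot\xi+j\rho,\qquad e\in\{\pm e_1,\dots,\pm e_d\},\quad j\in\mathbb Z,\quad|j\rho|\le\max_X|f|+2\sqrt d+\rho.$$
We claim that for all $x,y\in X$, some $g$ in the enlarged family satisfies
$$g(x)\ge f(x)-\varepsilon,\qquad g(y)\le f(y)+3\varepsilon.\tag{1}$$

If $y=x+tv$ with $|v|=1$ and $0\le t\le\rho$, take $g$ from Definition 4. Taylor's theorem gives
$$g(y)-f(y)\le\varepsilon+t\sqrt\varepsilon+Mt^2/2\le3\varepsilon.$$

If $|y-x|>\rho$, choose $e$ with $\sqrt d\,e\cdot(y-x)\le-|y-x|$. Then choose $j$ so that $f(x)\le g(x)\le f(x)+\rho$. Since $f$ is 1-Lipschitz,
$$g(y)\le f(x)+\rho-2|y-x|\le f(y).$$
This proves (1).

Let $\mathcal A_x$ consist of the experts in the enlarged family with $g(x)\ge f(x)-\varepsilon$. Only finitely many distinct subfamilies occur, so we may put $F=\max_x\min_{g\in\mathcal A_x}g$. At a point $y$, the term $x=y$ shows that $F(y)\ge f(y)-\varepsilon$. By (1), every term is at most $f(y)+3\varepsilon$. ∎

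### A.3 Proof of Proposition 6

**Upper bound.** Given $x$ and a unit vector $v$, choose $e\in\{\pm e_i\}$ with $\sqrt d\,e\cdot v\le-1\le\nabla f(x)\cdot v$. Some expert
$$\xi\mapsto\sqrt d\;e\cdot\xi+j\varepsilon,\qquad j\in\mathbb Z,\tag{2}$$
is within $\varepsilon$ of $f$ at $x$. Only $O(1/\varepsilon)$ of these experts are ever used, and they form a directed $\varepsilon$-cover. Apply Lemma 5.

**Lower bound.** Let $x_0$ be elliptic. Replacing $f$ by $-f$ if necessary, choose orthonormal coordinates $(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$ such that $\nabla^2_{x'}f\succeq c\,\mathrm{Id}$, with $c>0$, on a bounded product neighborhood $O=B\times O''$ of $x_0$. Here $B$ is a closed disc.

Fix any expert $g$ and any $x''\in O''$. Let $\phi=(f-g)(\cdot,x'')$, and take polar coordinates about the minimizer of $\phi$ on $B$. Along every ray in $B$ we have $\partial_r\phi\ge cr$. So the integral of $r\,dr$ over the part of the ray where $|\phi|\le\varepsilon$ is at most $2\varepsilon/c$. The set $\{|\phi|\le\varepsilon\}\subseteq B$ therefore has area at most $4\pi\varepsilon/c$.

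Integrating over $x''$ gives $\operatorname{vol}(O\cap E_\varepsilon(g))\le C\varepsilon$ for all $g$ and all $\varepsilon>0$. Since $\operatorname{vol}(O\cap X)>0$, we get $N_\varepsilon=\Omega(1/\varepsilon)$. If every point is elliptic, finitely many such neighborhoods cover $X$, so $V_\varepsilon\le C'\varepsilon$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 8

**One round.** Let $n\ge2$. Divide the unit square into the squares
$$S_p=\Big[\tfrac{p_1-1}n,\tfrac{p_1}n\Big]\times\Big[\tfrac{p_2-1}n,\tfrac{p_2}n\Big],\qquad p\in\{1,\dots,n\}^2.$$
The hook $H(q/n,1/n)$ contains $S_p$ whenever $p-q=(i,j)$ with positive integers satisfying $ij\le n$. There are $\sum_{i\le n}\lfloor n/i\rfloor\ge\frac12n\log n$ such $q$, all in $\{1-n,\dots,n-1\}^2$. A uniformly random $q$ from this box therefore covers $S_p$ with probability at least $(\log n)/(8n)$.

Draw $\lceil12n/\log n\rceil\le13n/\log n$ corners independently. Each $S_p$ lies in none of the hooks with probability at most $e^{-3/2}<1/4$. So some choice of hooks of size $1/n$, with total size at most $13/\log n$, covers all but at most $n^2/4$ of the squares.

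Replace each negative corner coordinate by $0$. This only enlarges the part of the hook inside the unit square, and it puts all corners in the square.

**Recursion.** For $L\le130$, the single hook $H(0,1)$ suffices. For $L>130$ we deduce the statement from the statement for $L/2$.

Take $n=\lfloor e^{L/4}\rfloor$, so that $\log n\ge L/5$. One round uses hooks of size $1/n\ge e^{-L}$ and total size at most $65/L$.

Cover each remaining square with a translate of the cover for $L/2$, scaled by $1/n$. Scaling multiplies sizes by $n^{-2}\ge e^{-L/2}$, so all sizes stay at least $e^{-L}$. These hooks have total size at most
$$\frac{n^2}4\cdot\frac1{n^2}\cdot\frac{130}{L/2}=\frac{65}L.$$
The two contributions sum to at most $130/L$. ∎

### B.2 Covering a General Saddle

**Lemma 13.** For every target and all small $\varepsilon$, the set $\{x\in X:D(x)\le0\}$ has a directed $2\varepsilon$-cover by at most
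$$\frac{2600\,I(f)+o(1)}{\varepsilon\log(1/\varepsilon)}$$
experts, all of them $\gamma$-Lipschitz.

*Proof.* **Reduction to a product.** Put $h=1/\lceil\varepsilon^{-2/5}\rceil$ and $s=h/\log(1/\varepsilon)$. Divide $X$ into squares of side $h$. In each square $R$ that meets $\{D\le0\}$, choose $x_R$ with $D(x_R)\le0$. Let $q_R$ be the quadratic Taylor polynomial of $f$ at $x_R$. On $R$, uniformly in $R$,
$$|f-q_R|=O(h^3)=o(\varepsilon),\qquad|\nabla f-\nabla q_R|=O(h^2)=o(\sqrt\varepsilon).\tag{3}$$

The Hessian at $x_R$ has eigenvalues $\lambda_1\ge0\ge-\lambda_2$. In its eigenbasis, define the linear forms
$$\alpha(y)=\sqrt{\lambda_1/2}\,y_1+\sqrt{\lambda_2/2}\,y_2,\qquad\beta(y)=\sqrt{\lambda_1/2}\,y_1-\sqrt{\lambda_2/2}\,y_2.$$
With $u(x)=(\alpha(x-x_R),\beta(x-x_R))$, we have $q_R=T_{x_R}+u_1u_2$.

The image $u(R)$ is a possibly degenerate parallelogram containing $0$. It has diameter $O(h)$ and area $h^2\sqrt{-D(x_R)}$. The squares of an axis-parallel grid of side $s$ that meet $u(R)$ therefore have total area at most
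$$h^2\sqrt{-D(x_R)}+O(hs).\tag{4}$$

**The experts.** Fix one such square $S$ and a sign vector $\sigma\in\{\pm1\}^2$. Apply Lemma 8 with $L=\log(s^2/\varepsilon)$, then scale, reflect and translate. This covers $S$ by sets
$$\{u:\ \sigma_i(u_i-a_i)\ge0\ \ (i=1,2),\ \ |(u_1-a_1)(u_2-a_2)|\le\eta\}\tag{5}$$
with $a\in S$, $\eta\ge\varepsilon$ and $\sum\eta\le130s^2/L$. For each of these sets take the experts
$$g=T_{x_R}+a_2u_1+a_1u_2-a_1a_2+t,\qquad t=\sigma_1\sigma_2(2j-1)\varepsilon,\quad1\le j\le\lceil\eta/(2\varepsilon)\rceil.$$
There are at most $\eta/\varepsilon$ of them, because $\eta\ge\varepsilon$. They satisfy
$$q_R-g=(u_1-a_1)(u_2-a_2)-t.\tag{6}$$
Their gradients are $\nabla f(x_R)+O(h)$, so they are $\gamma$-Lipschitz for small $\varepsilon$.

**Verification.** Let $x\in R$ and $|v|=1$. Choose $\sigma$ with $\sigma_1\beta(v)\ge0$ and $\sigma_2\alpha(v)\ge0$, and choose a set (5) with this $\sigma$ that contains $u(x)$. By (6), one of its experts has $|q_R(x)-g(x)|\le\varepsilon$ and
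$$\partial_v(q_R-g)(x)=(u_2-a_2)\alpha(v)+(u_1-a_1)\beta(v)\ge0.$$
Together with (3), this gives Definition 4 at accuracy $2\varepsilon$.

**Count.** The quantities (4) sum to $I(f)+o(1)$, since their main terms form a Riemann sum and $s/h\to0$. There are four sign vectors, so we have used at most $520\,(I(f)+o(1))/(\varepsilon L)$ experts. Finally, $L=(\frac15+o(1))\log(1/\varepsilon)$. ∎

### B.3 The Area Served by One Expert

Write $d\mu=\sqrt{|D|}\,dx$.

**Lemma 14.** Let $F\subseteq X\cap\{D<0\}$ be compact. Suppose every expert is tangent to $f$ at no more than $b$ points of $F$. Then
$$\sup_g\mu(F\cap E_\varepsilon(g))\le(4b+o(1))\,\varepsilon\log(1/\varepsilon).$$

*Proof.* If $|\nabla g|\ge3$, one partial derivative of $f-g$ has absolute value at least $1$ throughout $X$, and so $\operatorname{vol}E_\varepsilon(g)\le2\varepsilon$. It remains to treat the compact set $\mathcal K$ of experts with $|\nabla g|\le3$ and $E_1(g)\ne\emptyset$.

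Fix $\theta>0$, $g_0\in\mathcal K$ and $x_0\in F$. We find a neighborhood $O$ of $x_0$ and a bound on $\mu(O\cap E_\varepsilon(g))$ that is uniform for $g$ near $g_0$.

**Case $g_0\ne T_{x_0}$.** Either $f-g_0$ or one of its partial derivatives is nonzero at $x_0$. That quantity stays bounded away from zero on a small square $O$, for all $g$ near $g_0$. Hence $\mu(O\cap E_\varepsilon(g))=O(\varepsilon)$.

**Case $g_0=T_{x_0}$.** Here $x_0$ is a nondegenerate saddle point of $f-g_0$. The Morse lemma with parameters (Hörmander, 1985, Appendix C.6) gives a smooth map $u(x,g)$ near $(x_0,g_0)$, with $u(x_0,g_0)=0$ and $\partial_xu(x_0,g_0)$ invertible, such that
$$f(x)-g(x)=u_1u_2+c(g).$$
Comparing Hessians gives $|\det\partial_xu(x_0,g_0)|=\sqrt{|D(x_0)|}$. After shrinking the neighborhoods, $u(\cdot,g)$ maps $O$ injectively into $[-1,1]^2$, and $\sqrt{|D|}\le(1+\theta)|\det\partial_xu|$ there.

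Under area measure on $[-1,1]^2$, the product $u_1u_2$ has density $2\log(1/|t|)$ on $[-1,1]$. This density is even and decreasing in $|t|$. Therefore
$$\mu(O\cap E_\varepsilon(g))\le(1+\theta)\int_{-\varepsilon}^{\varepsilon}2\log\frac1{|t|}\,dt=4(1+\theta)\,\varepsilon\Big(1+\log\frac1\varepsilon\Big).$$

For fixed $g_0$, finitely many of these neighborhoods cover $F$, and at most $b$ come from the second case. So for all $g$ near $g_0$,
$$\mu(F\cap E_\varepsilon(g))\le4b(1+\theta)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$
Compactness of $\mathcal K$ makes this uniform in $g$. Since $\theta$ was arbitrary, the lemma follows. ∎

### B.4 Proof of Theorem 7

**Part 1** follows from Propositions 3(1) and 6.

**Part 2, upper bound.** Lemmas 13 and 5 give
$$m_{6\varepsilon}\le\frac{2600\,I(f)+o(1)}{\varepsilon\log(1/\varepsilon)}.$$
Replace $\varepsilon$ by $\varepsilon/6$.

**Part 2, lower bound.** Let $\Omega$ be the set of interior points of $X$ with $D<0$. We first show that almost no point of $\Omega$ shares its tangent expert with another point of $\Omega$.

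Cover $\Omega$ by countably many open sets $O_i$ on which $\nabla f$ is a diffeomorphism, with inverse $\xi_i$. Put $\psi_i(p)=p\cdot\xi_i(p)-f(\xi_i(p))$, so that $\nabla\psi_i=\xi_i$. Suppose $x\in O_i$ and $x'\in O_j$ are distinct and $T_x=T_{x'}$. Then $p=\nabla f(x)$ is a zero of $\psi_i-\psi_j$ at which the gradient $x-x'$ is nonzero. Such zeros form a one-dimensional submanifold, whose image under $\xi_i$ is null. This proves the claim.

By inner regularity, for each $\theta>0$ there is a compact $F\subseteq\Omega$ with $\mu(F)\ge I(f)-\theta$ to which Lemma 14 applies with $b=1$. Every $\varepsilon$-cover covers $F$, so
$$N_\varepsilon\ge\frac{I(f)-\theta}{(4+o(1))\,\varepsilon\log(1/\varepsilon)}.$$
Let $\theta\to0$.

**Part 3, lower bound.** Since $f$ is not affine, its second derivative along some segment has absolute value at least $c>0$. Each $E_\varepsilon(g)$ meets that segment in at most two intervals. A second difference bounds the length of each by $4\sqrt{\varepsilon/c}$. Thus $N_\varepsilon=\Omega(\varepsilon^{-1/2})$.

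**Part 3, upper bound.** We use the classical structure of flat surfaces (Massey, 1962; do Carmo, 1976, §5-8), stated for graphs. If $D\equiv0$ and $\nabla^2f(x)\ne0$ at an interior point $x$, then along the open chord of $X$ through $x$ in the direction $\ker\nabla^2f(x)$, the gradient is constant, $\Delta f\ne0$, and $1/\Delta f$ is affine. The sources state the last property for mean curvature, which is a constant multiple of $\Delta f$ along the chord.

We claim that every $x\in X$ has a point $b\in\partial X$ with
$$T_b=T_x,\qquad\nabla^2f(b)(x-b)=0,\qquad\|\nabla^2f(b)\|\le\|\nabla^2f(x)\|.\tag{7}$$
Let $Y$ be the set of interior points with nonzero Hessian. For $x\in Y$, both endpoints of its chord satisfy the first two conditions. At least one satisfies the third, because $\|\nabla^2f\|=|\Delta f|$ and $1/|\Delta f|$ is affine on the chord. By compactness, the claim extends to $\overline Y$.

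For $x\notin\overline Y$, let $x^*$ be a nearest point of $\overline Y$. The Hessian vanishes on the segment $[x,x^*]$, so $T_x=T_{x^*}$. The point $b$ for $x^*$ then has zero Hessian, and so it also serves for $x$. This proves (7).

Now let $b'\in\partial X$ with $|b'-b|\le\rho$. The function $y\mapsto T_y(x)$ has gradient $\nabla^2f(y)(x-y)$, which vanishes at $b$. Hence, uniformly in $x$,
$$|T_{b'}(x)-f(x)|\le C\rho^2,\qquad|\nabla T_{b'}-\nabla f(x)|\le C\rho.$$
Take $\rho=c\sqrt\varepsilon$ with $c$ small. The tangent experts at a $\rho$-net of $\partial X$ form a directed $\varepsilon$-cover of size $O(\varepsilon^{-1/2})$. Apply Lemma 5. ∎

### B.5 Proof of Corollary 9

We apply Proposition 3(2) in both cases.

If $D>0$ on $X$, constants give a $\delta/2$-cover of size $O(1/\delta)$. Proposition 6 gives $V_{2\delta}=O(\delta)$.

If $D<0$ on $X$, Lemma 13 with $\varepsilon=\delta/4$ gives the upper bound. For the lower bound, $\nabla f$ is locally injective, so $X$ is covered by some finite number $b$ of sets on which it is injective. Lemma 14 therefore applies with $F=X$. Since $|D|$ is bounded below, $V_{2\delta}=O(\delta\log(1/\delta))$. ∎

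### B.6 Proof of Corollary 10

Suppose $K\le0$. By compactness, $S$ is a finite union of pieces, each of which after a similarity lies on the graph of a target, above the set $\{D\le0\}$. Lemma 13 covers such a piece by planks of width at most $4\varepsilon$. Their total width is $O(1/\log(1/\varepsilon))$, which tends to zero.

Suppose $K>0$ somewhere. Then a piece of $S$ is similar to the graph of a target with $D>0$ on $X$. Consider a plank of width $t$ with unit normal $(\nu',\nu_3)$.

- If $|\nu_3|\ge1/2$, the plank lies in $\{|z-g(x)|\le t\}$ for some expert $g$, and Proposition 6 applies.
- Otherwise $\nu'\cdot x+\nu_3f(x)$ has derivative at least $(\sqrt3-1)/2$ in the direction $\nu'/|\nu'|$.

In both cases the part of the graph inside the plank projects to a set of area at most $Ct$. So every cover of this graph has total width at least $1/C$. ∎

### B.7 Proof of Proposition 11

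Fix a smooth $\beta\ge0$ supported in the unit disc, with $|\nabla\beta|<\gamma$ and a nondegenerate maximum. Fix $J\ge2$. Let $f_0$ be a target that depends only on $x_1$ and is constant on each of $J^2$ disjoint open strips, with distinct values. Call these strips terraces, and put
$$f_i(x)=f_0(x)+\sum_{j=1}^{J^2}r\,\beta\big((x-p_{ij})/r\big),\qquad i=1,2.$$

The centers $p_{1j}$ form an axis-parallel $J\times J$ grid in one terrace. The centers $p_{2j}$ lie one in each terrace, with no four of the points $(p_{2j},f_0(p_{2j}))$ coplanar. A generic choice has this property, because the heights are distinct.

For small $r$, the bumps of each $f_i$ have disjoint supports inside the terraces. The two distributions of gradient and Hessian then agree. Decreasing $r$ further, for all small $\varepsilon$ no plane passes within $\varepsilon$ of four bumps on the graph of $f_2$.

**Lower bound for $f_2$.** By the estimate in A.3 and scaling, each bump needs at least $cr/\varepsilon$ experts, where $c$ depends only on $\beta$. An expert serves at most three bumps. Hence $N_\varepsilon(f_2)\ge cJ^2r/(3\varepsilon)$.

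**Upper bound for $f_1$.** Off the bumps, use the directed cover of $f_0$ from B.4, of size $O(\varepsilon^{-1/2})$. On the bumps, use the experts (2). For each $e$, the values of $f_1(x)-\sqrt2\,e\cdot x$ on the bumps lie in $J$ intervals of length at most $4r$, one for each row or column. Lemma 5 then gives $m_\varepsilon(f_1)\le CJr/\varepsilon$ for small $\varepsilon$, with $C$ absolute.

The ratio is at least $cJ/(3C)$, which exceeds $\Lambda$ for large $J$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 12

Let $r=\lfloor n/2\rfloor$. Checking the two parities gives
$$\lambda=(n-r)^2+rn=\sum_{j=1}^n\min\{2j-1,n\}.$$

**Upper bound.** The expert $g(A,B)=A_0B+AB_0-A_0B_0$ has error $(A-A_0)(B-B_0)$. Write $A=(A_{ij})$ in blocks, with $A_{11}$ of size $r\times r$. Split $B$ into its first $r$ rows $B_1$ and its remaining rows $B_2$. Take
$$A_0=\begin{pmatrix}-2n\,\mathrm{Id}&0\\0&Y\end{pmatrix},\qquad B_0=\begin{pmatrix}Z\\0\end{pmatrix}.$$
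The matrix $Q=A_{11}+2n\,\mathrm{Id}$ satisfies $\|Q^{-1}\|\le1/n$. For the choice
$$Y=A_{22}-A_{21}Q^{-1}A_{12},\qquad Z=B_1+Q^{-1}A_{12}B_2,$$
we have
$$A-A_0=\begin{pmatrix}Q\\A_{21}\end{pmatrix}\begin{pmatrix}\mathrm{Id}&Q^{-1}A_{12}\end{pmatrix},\qquad B-B_0=\begin{pmatrix}-Q^{-1}A_{12}\\\mathrm{Id}\end{pmatrix}B_2.$$
The product of these two matrices is zero.

The pair $(Y,Z)$ has $\lambda$ entries, each bounded in terms of $n$. Rounding them to a grid of mesh $c_n\varepsilon$ keeps the error at most $\varepsilon$. This gives an $\varepsilon$-cover by $O(\varepsilon^{-\lambda})$ experts, with Lipschitz constants bounded in terms of $n$.

**Lower bound.** Let $\Phi$ be an affine map on $\mathbb R^{n^2}$ with linear part $\Phi_0$. If the set $\{y\in[0,1]^{n^2}:|\Phi y|\le\varepsilon\}$ is nonempty, subtracting one of its points moves it into $\{y\in[-1,1]^{n^2}:|\Phi_0y|\le2\varepsilon\}$.

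Apply this to $AB-g(A,B)$, first in $B$ with $A$ fixed, and then to the resulting map in $A$ with $B$ fixed. By Fubini's theorem,
$$V_\varepsilon\le\operatorname{vol}\{(A,B)\in[-1,1]^{2n^2}:|AB|\le4\varepsilon\}.$$
The order of this volume is known (Aoyagi and Watanabe, 2005). We include a short proof of the upper estimate.

Let $\sigma_1\le\dots\le\sigma_n\le n$ be the singular values of $A$. Each column of $B$ is confined to a set of volume $O\big(\prod_j\min\{1,\varepsilon/\sigma_j\}\big)$. Under Lebesgue measure on real $n\times n$ matrices, the singular values have density proportional to $\prod_{i<j}(\sigma_j^2-\sigma_i^2)$ (Edelman and Rao, 2005). This product is at most $\prod_j\sigma_j^{2j-2}$. Therefore
$$V_\varepsilon\le C_n\prod_{j=1}^n\int_0^n\sigma^{2j-2}\min\{1,\varepsilon/\sigma\}^n\,d\sigma.$$
The $j$-th integral is $O(\varepsilon^{\min\{2j-1,n\}})$, with an extra factor $\log(1/\varepsilon)$ exactly when $2j-1=n$. So $V_\varepsilon=O(\varepsilon^\lambda)$ for even $n$, and $V_\varepsilon=O(\varepsilon^\lambda\log(1/\varepsilon))$ for odd $n$. Now use $N_\varepsilon\ge1/V_\varepsilon$.

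**Width.** For small $c$, multiplying the experts above by $c$ makes them $\gamma$-Lipschitz. Proposition 3(2) then gives the same bounds for $w(P_{cf};\gamma,\varepsilon)$. ∎
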